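# Belief Propagation Corrects Errors Where Arc-Consistency Corrects Erasures: A Dichotomy for Nondegenerate Random Coding Networks of Large Girth

Claude

*Autonomous unpublished manuscript*

## Abstract

The zero beliefs of iterative belief propagation (IBP) are known to be those of arc-consistency. The paper shows that on random coding networks arc-consistency also governs IBP under noisy evidence, where no belief is zero. Take a bounded-degree ensemble of binary linear constraints, possibly irregular and with variables of degree two, conditioned on girth at least $(\log n)^{0.9}$. Let $f$ be the polynomial describing one round of arc-consistency, and assume that $f'(1)<1$ and that $f$ is nowhere tangent to the diagonal. Then exact IBP with sufficiently extreme evidence corrects linearly many worst-case errors if and only if arc-consistency corrects linearly many worst-case erasures, namely when $f'(0)<1$. In that case IBP also has exponentially small block error probability on every symmetric channel below its threshold whose log-likelihood ratio has an exponential moment.

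## 1 INTRODUCTION AND MOTIVATION

The paper determines which nondegenerate ensembles of large-girth coding networks allow IBP to withstand a linear number of errors. The criterion involves arc-consistency alone.

Dechter and Mateescu [2003] showed that IBP derives the same zeros as arc-consistency on the flat constraint network. They suggested that its success on codes comes from extreme beliefs together with a flat network that is easy for arc-consistency. Their theorems do not reach this case, since noisy evidence creates no zeros. Moreover, a belief that is merely small can be arbitrarily inaccurate [Mateescu et al.2010].

Coding theory supplies part of the picture. Density evolution describes a fixed number of iterations [Richardson and Urbanke2001]. Staying within the girth gives block error probabilities $\exp(-n^a)$ with $a<1$ [Lentmaier et al.2005]. Expansion arguments handle linearly many errors, but they use clipped messages and large variable degrees [Burshtein and Miller2001, Korada and Urbanke2011]. With variables of degree two, clipping even destroys the stability of the error-free state [Kudekar et al.2014]. Simulations and linearized models suggest that the unclipped algorithm does much better [Butler and Siegel2014].

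We analyze the unclipped algorithm for unboundedly many iterations. Our criterion is the one known to govern minimum distance and stopping sets of low-density parity-check (LDPC) codes [Orlitsky et al.2005, Di et al.2006], so its necessity is essentially known. The contribution is its sufficiency for IBP.

The difficulty is irregularity. Messages grow exponentially at rates that have no known formula and need not agree, so a wrong message can be far larger than the correct ones it meets. We show that magnitudes gather around finitely many scales, one for each repelling fixed point of $f$. A fault can then survive in only two ways. It can be fed by many other faults, which sparsity makes rare. Or it can travel between the scales, where its branching factor is the slope of $f$ at an attracting fixed point, which is less than one.

Deviations in computation trees are due to Wiberg [1996]. The analysis of scales adapts ideas about minimax trees [Pearl1980, Martin and Stasiński2020] and the two-copy method of [Aldous and Bandyopadhyay2005].

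Section 2 gives background and section 3 states the results. Sections 4 and 5 study magnitudes and faults, section 6 treats the random graph, section 7 proves convergence and section 8 concludes.

## 2 PRELIMINARIES AND BACKGROUND

**Coding networks.** A coding network is a bipartite graph $G$ joining $n$ binary variables to constraints, with all degrees between $2$ and $\Delta$. Each constraint is a binary linear code of minimum distance at least two, with no coordinate identically zero. These constraints form the flat network. A uniformly random solution is transmitted, and variable $v$ receives evidence with log-likelihood ratio $\theta_v$ in favor of $0$. IBP commutes with adding a solution, so we take the transmitted word to be zero.

**Arcs and walks.** An *arc* is an edge $e=(v,c)$ of $G$, and $E$ is the set of arcs. The *inputs* of $e$ are the arcs $(u,c')$ with $c'\neq c$ adjacent to $v$ and $u\ne v$. With $K=\Delta^2$, an arc has at most $K$ inputs and is an input of between $1$ and $K$ arcs. A *walk* steps repeatedly from an arc to an input. The walks from $e$ form its *computation tree*, whose leaves we count with multiplicity.

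**DEFINITION 2.1 (blockers)** *A local solution at $e=(v,c)$ assigns values to $v$ and to the inputs so as to satisfy the constraints at $v$ other than $c$. A blocker of $e$ is a minimal set of inputs that carries the ones of a local solution with $x_v=1$.*

Blockers exist and are nonempty. If $v$ and some inputs are erased, arc-consistency recovers $v$ along $e$ iff the erased inputs contain no blocker. For a real function $h$ on arcs, write $h(C)=\sum_{a\in C}h(a)$ and
$$\Phi h(e)=\min_{C\text{ blocker of }e}h(C).$$
The operator $\Phi$ is monotone and positively homogeneous. A *deviation* $\tau$ of depth $t$ chooses a blocker of the root, then a blocker of each chosen arc, and so on for $t$ levels. Let $|\tau|$ be its number of leaves. Then $\Phi^th$ is the least leaf sum of $h$ over deviations. We put $N_t=\Phi^t1$.

**Iterative belief propagation.** We use parallel updates and exact arithmetic. For $e=(v,c)$, set $m_0(e)=\theta_v$ and $m_{t+1}(e)=\theta_v+\log(W_0/W_1)$. Here $W_i$ sums $\exp(-\sum_a m_t(a)x_a)$ over the local solutions with $x_v=i$. For $t\ge1$, the belief at a variable of degree $d$ has log-likelihood ratio $(\sum_c m_t(v,c)-\theta_v)/(d-1)$.

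**Proposition 1** *The update is 1-Lipschitz in each argument, and $e^{-m_{t+1}(e)}\le e^{-\theta_v}\sum_Ce^{-m_t(C)}$. Moreover*
$$m_{t+1}(e)\ge\Phi m_t(e)+\theta_v-K,\qquad |m_{t+1}(e)|\le\Phi|m_t|(e)+|\theta_v|.\tag{1}$$

**Proof.** Each derivative with respect to an input is a difference of two probabilities. A local solution with $x_v=1$ is the disjoint union of a blocker and a local solution with $x_v=0$. Hence $W_1\le W_0\sum_Ce^{-m_t(C)}$, and there are at most $2^K$ blockers. Adding a fixed blocker $C$ is a bijection between the two kinds of solutions, and it changes log-weights by at most $|m_t|(C)$. □

**Random coding networks.** An *ensemble* fixes rational proportions of finitely many variable degrees and constraint types. For admissible $n$, variable sockets are matched to constraint sockets uniformly, conditioned on girth at least $g=(\log n)^{0.9}$. The *random tree* is the computation tree in which each socket is joined to a fresh copy of a uniformly chosen opposite socket. *Almost every* network means a fraction $1-o(1)$ of the networks. The next proof is a switching argument as in [McKay et al.2004].

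**Proposition 2** *(a) Given $j\le|E|/2$ pairs of the matching, any further pair has probability at most $1/(|E|-j-n^{o(1)})$. Hence, in exploring $n^{o(1)}$ pairs from a random arc, each tree-shaped outcome is at most twice as likely as in the random tree.*

*(b) The girth condition has probability $e^{-o(n)}$. Hence the frequencies of computation trees of any fixed depth converge in probability to those of the random tree.*

**Proof.** Switch an edge with another that is at distance at least $g$ and lies on no cycle shorter than $g$. This creates no such short cycle. For (a), the given pair can be switched in at least $|E|-j-n^{o(1)}$ ways that keep the $j$ pairs, and the result determines the original matching.

For (b), a first moment bound shows that half of all matchings have $n^{o(1)}$ short cycles. These can be removed by $n^{o(1)}$ switches, and only $e^{o(n)}$ matchings lead to the same result. The exponential concentration of frequencies given by Azuma's inequality therefore survives the conditioning. □

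**DEFINITION 2.2 (arc-consistency polynomial)** *Erase each input of the root of the random tree independently with probability $x$. Let $f(x)$ be the probability that the erased inputs contain a blocker. The ensemble is nondegenerate if $f'(1)<1$ and no $x\in[0,1]$ has both $f(x)=x$ and $f'(x)=1$.*

An input is *pivotal* if changing its status changes this event. By Russo's formula, $f'(x)$ is the expected number of pivotal inputs. For LDPC codes with edge degree polynomials $\lambda,\rho$ we have $f(x)=\lambda(1-\rho(1-x))$. Thus $f'(0)=\lambda'(0)\rho'(1)$, and $f'(1)=0$ when all checks have degree at least three.

**Threshold.** A law $\nu$ is *below threshold* if $\mathbb E e^{-m_t/2}\to0$ on the random tree with independent evidence of law $\nu$. For symmetric channels this is the usual success of density evolution.

## 3 THE INFERENCE POWER OF IBP

**THEOREM 3.1 (strong inference power)** *Fix a nondegenerate ensemble with $f'(0)<1$. Let $\nu$ be below threshold, with $\mathbb Ee^{s|\theta|}<\infty$ for some $s>0$. There are $\gamma,c>0$ such that, on almost every network, independent evidence $\theta$ of law $\nu$ has the following property with probability at least $1-e^{-cn}$.*

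*For every $\theta'$ with $\sum_v|\theta'_v-\theta_v|\le\gamma n$, IBP run on $\theta'$ satisfies $Bel_t(X_v=1)\le e^{-n}$ for all $v$ and all $t\ge4(\log n)^{5/4}$, and these beliefs tend to zero.*

The proof occupies sections 4–7.

**THEOREM 3.2 (weak inference power)** *If $f'(0)>1$, almost every network has a nonzero solution of weight $O(\log n)$.*

**Proof.** Call two sockets of a constraint equivalent if they are equal or support a word of weight two. Form a graph whose vertices are the equivalence classes and whose edges are the variables of degree two. Each of its cycles gives a solution.

Before conditioning on girth, this is a configuration model with branching number $f'(0)>1$, so its cycle rank is linear in $n$ [Janson and Luczak2009]. A switch changes that rank by $O(1)$. By Azuma's inequality and Proposition 2(b), the rank remains linear after conditioning. By the girth, only $o(n)$ components contain cycles, so the 2-core has average degree bounded away from two. Such a graph has a cycle of length $O(\log n)$ [Alon et al.2002]. □

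When $f'(0)<1$ we use the generating function of the blockers of the root,
$$\Gamma(z)=\mathbb E\sum_Cz^{|C|}\le f'(0)z+2^Kz^2\qquad(0\le z\le1).$$

**Corollary 1** *For a nondegenerate ensemble the following are equivalent. Statements 2–4 refer to almost every network, and 3–4 to the binary symmetric channel with any fixed, sufficiently small crossover probability $p>0$.*

1. *$f'(0)<1$.*
2. *For some $\gamma>0$, arc-consistency recovers any $\gamma n$ erased values.*
3. *For some $\gamma>0$, IBP converges to the transmitted word under every pattern of at most $\gamma n$ errors.*
4. *IBP converges to the transmitted word except with probability $e^{-\Omega(n)}$.*

**Proof.** Assume 1. Proposition 1 gives $\mathbb Ee^{-m_{t+1}/2}\le\mathbb Ee^{-\theta/2}\,\Gamma(\mathbb Ee^{-m_t/2})$, so every law with small $\mathbb Ee^{-\theta/2}$ is below threshold. This gives 4. Applying Theorem 3.1 to the constant evidence $\log((1-p)/p)$ gives 3. For 2, perturb that evidence to zero on the erased variables. By (1), a message stays zero as long as arc-consistency has not recovered it, and the same holds for beliefs.

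If 1 fails, Theorem 3.2 gives a solution $x$ of logarithmic weight. Erasing its support refutes 2. If IBP converges to zero on a received word $y$, it converges to $x$ on $y+x$, which is at least $n^{-O(1)}$ times as likely. This refutes 3 and 4. □

**Corollary 2 (small beliefs are sound)** *Suppose that $\nu$ in Theorem 3.1 comes from a symmetric channel. Except with probability $2e^{-cn/2}$, IBP converges to a word whose exact posterior probability is at least $1-e^{-cn/2}$.*

**Proof.** The posterior probability that IBP fails has expectation at most $e^{-cn}$. Apply Markov's inequality. □

**Example 3.3** *Take parity checks of degree six and variables of degrees two and three, with a fraction $\lambda_2$ of the edges at degree two. With $y=1-(1-x)^5$, the fixed points of $f$ are the zeros of $1-(1-y)^{1/5}-\lambda_2y-(1-\lambda_2)y^2$. For $\lambda_2<1/5$ this power series has two sign changes, is positive near $0$ and is negative near $1$. By Descartes' rule it has one zero in $(0,1)$, and that zero is simple. So IBP corrects linearly many errors for $\lambda_2<1/5$, while no decoder does for $\lambda_2>1/5$.*

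## 4 FLATTENING THE MESSAGE MAGNITUDES

From now on the ensemble is nondegenerate and $f'(0)<1$. The fixed points of $f$ then alternate:
$$0=x_0<z_1<x_1<\dots<z_r<x_r=1,\qquad f'(x_k)<1<f'(z_k).$$
Fix $\alpha<1$ and $\eta>0$ such that $f'(x)+2K^2\eta\le\alpha$ whenever $x$ is within $\eta$ of some $x_k$. Fix $\zeta\in(0,1)$ such that $\Gamma(z)\le\alpha z$ for $z\le\zeta$. Summing over the deviations of depth $t$ in the random tree gives
$$\mathbb E\sum_\tau z^{|\tau|}\le\alpha^tz\qquad(z\le\zeta).\tag{2}$$

Let $F_t$ be the distribution function of $Y_t=\log N_t$ on the random tree, and put $\kappa=\log K$. Define the *centers* $y_t^k=\min\{y:F_t(y)\ge z_k\}$ for $1\le k\le r$, and set $y_t^0=-\infty$ and $y_t^{r+1}=\infty$.

**THEOREM 4.1 (scales)** *There are constants $s_0,j_0>0$ such that for all $t$:*

*(a) $F_t(y_t^k+s_0)\ge x_k-\eta$ and $F_t(y_t^{k+1}-s_0)\le x_k+\eta$ for $0\le k\le r$;*

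*(b) $y_t^k\le y_{t+1}^k\le y_t^k+\kappa$ and $y_{t+j_0}^k\ge y_t^k+1$ for $1\le k\le r$.*

**Proof.** Since $1\le\Phi1\le K$, we have $N_t\le N_{t+1}\le KN_t$. This gives the first part of (b). It also puts $Y_t$ at the root within $\kappa$ of $\tilde Y=\min_C\max_{a\in C}Y_t(a)$, whose distribution function is $f\circ F_t$. Hence
$$F_t(y-\kappa)\le f(F_t(y))\le F_t(y+\kappa).\tag{3}$$

We claim that for a small constant $\sigma>0$, no $t,y,k$ satisfy
$$z_k-\sigma\le F_t(y-\kappa)\le F_t(y+\kappa)\le z_k+\sigma.$$
Suppose they do, and put $x=F_t(y)$. The events $Y_t\le y$ and $\tilde Y\le y$ then differ with probability at most $2\sigma$. Take two random trees that share their top $i$ levels and are otherwise independent, and let $q_i=\Pr(Y_t\le y<Y_t')$. Then $q_0=x(1-x)$ and $q_t=0$. Also
$$q_{i+1}\ge\max\{q_i(f'(x)-2K^2q_i),\ q_i^K\}-4\sigma.$$
The first term counts the case where exactly one input disagrees and is pivotal. The second counts the case where all inputs disagree in the same direction.

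Choose $\beta,q_*\in(0,1)$ such that $f'(x)-2K^2q_*\ge1+\beta$ and $q_*\le x(1-x)$ near every $z_k$. Put $q_-=q_*^K/2$ and take $4\sigma\le\beta q_-$. If $q_i\ge q_-$ then $q_{i+1}\ge q_-$, by the first term when $q_i\le q_*$ and by the second otherwise. This contradicts $q_t=0$.

The claim gives $F_t(y_t^k+2\kappa)>z_k+\sigma$ and $F_t(y_t^k-3\kappa)<z_k-\sigma$. The iterates of $f$ from $z_k+\sigma$ and $z_k-\sigma$ tend to $x_k$ and $x_{k-1}$, so repeated use of (3) proves (a).

Finally, (2) shows that $N_j\to\infty$ in probability. Put $B=e^{3\kappa+1}$ and choose $j_0$ with $\mathbb Ee^{B-N_{j_0}}\le\min(\zeta,\sigma)$. If $N_{t+j_0}<BN_t$, then $N_{j_0}-B$ has a negative leaf sum on some deviation of depth $t$. By (2) and Markov's inequality, this has probability at most $\sigma$. Thus $F_{t+j_0}(y_t^k+1)\le F_t(y_t^k-3\kappa)+\sigma<z_k$, which completes (b). □

We next show that magnitudes are nearly determined by a small neighborhood.

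**Proposition 3** *Let $D$ be large and $t\le D^2$. At depth $D$ of the random tree place independent, identically distributed pairs $(h,h')$, independent of the tree above, with each component distributed as $N_t$. At the root, $|\log\Phi^Dh-\log\Phi^Dh'|\le\log^3D$ except with probability $\exp(-D/\log^2D)$.*

**Proof.** Let $X,X'$ be the two values at height $i$, and put $q_i(s)=\sup_y\Pr(X\le e^y,\ X'>e^{y+s})$. Call a level $u$ *safe* at height $i$ if $F_{t+i}(u)$ is within $\eta$ of some $x_k$. By Theorem 4.1(a), every interval of length $s_1=3rs_0$ contains a safe level.

First, for $i\ge j$,
$$q_i(s_1+j\kappa)\le\alpha^j.\tag{4}$$
To see this, choose $u\in[y,y+s_1]$ safe at height $i-j$. In each copy, erase the arcs at that height whose value is at most $e^u$, and run $j$ rounds of arc-consistency. The event in question forces the two outcomes to differ. Replacing inputs one at a time shows that each round multiplies the probability of disagreement by at most $f'(x)$, where $x$ is the common erasure probability. Since $x$ stays within $\eta$ of $x_k$, this proves (4).

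Second, with $s_2=s_1+\log(KD)$,
$$q_{i+1}(s)\le\alpha q_i(s-2/D)+K^2q_i(s-s_2)^2.\tag{5}$$
Suppose that $X\le e^y$ and $X'>W=e^{y+s}$ at height $i+1$. Choose $u\in[y,y+s_1]$ safe at height $i$. Call an input *split* if $X\le e^u$ and $X'>W/(KD)$ there. The blocker minimizing $X$ contains a split input $a$. The quadratic term bounds the probability of two split inputs.

If $a$ is the only one, then $X(a)\le e^y$ and $X'(a)>(1-1/D)W$. Also $a$ is pivotal for the erased set $\{X\le e^u\}$, since an erased blocker avoiding $a$ would give $X'\le W/D$. Pivotality depends only on the other inputs, so (5) follows.

Put $J=\lceil\log_2D\rceil$ and $d=\lfloor D/(2J)\rfloor$. If $q_i(s)\le Q$ for all $i\ge i_0$, then iterating (5) gives
$$q_i(s+s_2+2)\le\alpha^d+K^2Q^2/(1-\alpha)\qquad(i\ge i_0+d).$$
Start from (4) with a large constant $j$ and apply this $J$ times. We obtain $q_D(O(\log^2D))\le2\alpha^d+2^{-D}$. Sum over the $O(D^2)$ possible values of $\lceil\log X\rceil$, and exchange the two copies. □

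## 5 HOW A FAULT TRAVELS

### 5.1 GUIDE VALUES AND CONDUCTORS

Fix a large power of two $T_0$. For $T=T_0,2T_0,\dots$, *phase* $T$ runs from iteration $T$ to iteration $2T$. In this phase put $\ell=\lceil T^{0.5}\rceil$ and $\Lambda=T^{0.8}$. Let $L,R,b$ be the least powers of two that are at least $T^{0.55}$, $(2T)^{0.6}$ and $T^{0.15}$, respectively. Comparisons among these quantities hold because $T_0$ is large. Cut each phase into *blocks* of $L$ iterations, and call their endpoints *checkpoints*.

Beyond the girth we cannot compute the law of $N_t$ on $G$, so we use local substitutes. Put $w_{T_0}=N_{T_0}$. At each later checkpoint put $w_t=\Phi^D\xi_t$, where $D=\lfloor t^{0.6}\rfloor$ and $\xi_t$ assigns to every arc an independent sample from the tree law of $N_{t-D}$. These *guide values* serve only the proof. In the block $[t,t+L]$ write $H_j=\Phi^jw_t$. On the random tree, $H_j$ has the law of $N_{t+j}$.

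**DEFINITION 5.1 (conductors)** *Consider a walk $e_L,\dots,e_0$ and a block $[t,t+L]$. Step $j$ goes from $e_{j+1}$ to $e_j$, and the other inputs of $e_{j+1}$ are its sides. For $0\le k\le r$, a side $a$ is low if $\log H_j(a)\le y^k_{t+j}+s_0$, and high if $\log H_j(a)>y^{k+1}_{t+j}-s_0$. The step is $k$-open if:*

- *the first threshold is below the second;*
- *the low sides contain no blocker;*
- *$e_j$, together with the sides that are not high, contains a blocker.*

*The walk is a conductor if, after deleting at most $T^{0.51}$ steps, each remaining run of steps is $k$-open for a single $k$. A chain is a concatenation of conductors through consecutive blocks, backward in time.*

**Proposition 4** *On the random tree, the expected number of chains of length $d$ from the root, at a given checkpoint, is at most $\alpha^{d/2}$.*

**Proof.** When the thresholds are ordered, Theorem 4.1(a) shows that an input is low with probability within $\eta$ of $x_k$, and is neither low nor high with probability at most $2\eta$. If no input is of the latter kind, openness is pivotality. So the expected number of $k$-open steps from an arc is at most $\alpha$.

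Openness does not depend on the subtree of $e_j$, so these expectations multiply along a walk. Choosing the deleted steps and the indices $k$ bounds the expectation in one block by $(r+1)\sum_{i\le T^{0.51}}(L(r+1)K)^i\alpha^{L-i}\le\alpha^{L/2}$. □

### 5.2 FEW FAULTS NEED A CONDUCTOR

The next statement is deterministic. It places no bound on the size of the faults.

**THEOREM 5.1** *Fix a block $[t,t+L]$, a computation tree of depth $L$, and $1\le A\le e^{3\ell}$. Let $P\ge e^{5\Lambda}$ and $m$ be functions on the tree such that, at internal arcs,*
$$P=\Phi P,\qquad m\ge\Phi m-e^{4\Lambda},\qquad|m|\le\Phi|m|+e^{4\Lambda}.$$
*Suppose that $P/w_t\in[e^{-\ell},e^\ell]$ at all but $\ell$ leaves. Call a leaf faulty if $m/P\notin[1/A,A]$ there, and suppose that at most $2^{\ell+1}$ leaves are faulty. If $m/P\notin[1/(2A),2A]$ at the root, then a conductor leads from the root to a faulty leaf.*

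**Proof.** Put $A_j=A(1+j/L)$. At height $j$, let $\varepsilon$ be the distance from $m$ to the interval $[P/A_j,A_jP]$. For an internal arc $e$, let $\Sigma$ be the sum of $\varepsilon$ over its inputs. Raising $j$ by one widens the interval by at least $P/(4AL)$ at each end, and $e^{4\Lambda}\le P/(8AL)$. Therefore
$$\varepsilon(e)\le\max\{0,\ \Sigma-P(e)/(8AL)\}.\tag{6}$$
Since $\varepsilon(e)\le|m(e)|+P(e)$, every blocker $C$ also satisfies
$$\varepsilon(e)\le4A\,P(C)+\varepsilon(C).\tag{7}$$

*Choosing the walk.* Start at the root, where $\varepsilon>0$. At an arc $e$, call an input $a$ *significant* if $\varepsilon(a)\ge\varepsilon(e)/(2KL)$. By (6), one exists, and each has a faulty leaf below it. Move to the significant input with the fewest faulty leaves. A *branching* step, where several inputs are significant, at least halves this number. So at most $\ell+1$ steps branch.

At any other step, from $e$ to $a$, the errors of the sides total at most $\varepsilon(e)/(2L)$. Then (6) gives $\varepsilon(a)\ge(1-\frac1{2L})\varepsilon(e)$ and $\Sigma\le2\varepsilon(a)$. By (6) and (7):

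(i) some blocker has $P(C)\le16AL\,\varepsilon(a)$;

(ii) every blocker avoiding $a$ has $P(C)\ge\varepsilon(e)/(8A)$.

*The error passes each center quickly.* Let $u_j=\log\varepsilon(e_j)$. Its total upward variation is at most $V=1+(\ell+1)\log(2KL)$. Let $I_j$ be the interval between $u_j$ and $u_{j+1}$, widened by $5\ell$ at both ends. If $j<j'$, $y^k_{t+j}\in I_j$ and $y^k_{t+j'}\in I_{j'}$, then $y^k_{t+j'}-y^k_{t+j}\le10\ell+V$. By Theorem 4.1(b), only $O(\ell\log T)$ steps $j$ have a center of time $t+j$ in $I_j$.

Delete these steps and the branching steps. Delete also the steps, at most $\ell$ of them, that have a leaf with $P/w_t\notin[e^{-\ell},e^\ell]$ below a side. Fewer than $T^{0.51}$ steps are deleted.

*The remaining steps are open.* At such a step, let $k$ be the number of centers below $I_j$. Centers move by at most $\kappa$ per step, so $k$ is constant on each run. At each side, $P$ is within a factor $e^\ell$ of $H_j$. Since $5\ell>s_0+\ell+\log(16AKL)$, low sides have $P<\varepsilon(e)/(8AK)$ and high sides have $P>16AL\,\varepsilon(a)$. By (ii), the low sides contain no blocker. The blocker in (i) contains no high side. The step is therefore $k$-open. □

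### 5.3 UNCERTAIN ARCS

An arc is *mismatched* at checkpoint $t+L$ if $|\log w_{t+L}-\log H_L|>\log^3T$ there. No arc is mismatched at $T_0$.

Let $U_t$, the set of *uncertain* arcs, consist of those from which a chain, possibly empty, leads back either to a mismatched arc or to a checkpoint at most $t-t^{0.6}$. Since $t-t^{0.6}$ increases,
$$\text{if a conductor leads from }e\text{ into }U_t,\text{ then }e\in U_{t+L}.\tag{8}$$

Let $Z_{t+L}$ consist of the arcs whose tree of depth $L$ has more than $\ell$ leaves in $U_t$, or has a leaf with $w_t<e^{5\Lambda}$.

**Proposition 5** *The root of the random tree lies in $Z_{t+L}$ with probability at most $e^{-5\Lambda}$.*

**Proof.** Proposition 3 bounds the probability of a mismatch, with $D=\lfloor T^{0.6}\rfloor$ in phase $T$. A chain is independent of the subtree below its end, so Proposition 4 gives $\Pr(e\in U_t)\le\exp(-T^{0.59})$. Different leaves are independent. The first alternative thus has probability at most $(K^L\exp(-T^{0.59}))^\ell\le e^{-T}$.

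If $N_T<e^{5\Lambda}$, follow the smallest branch of a minimal deviation. All but $8\Lambda$ steps of this walk go to singleton blockers. An arc has on average $f'(0)\le\alpha$ of these, so the event has probability at most $\sum_{i\le8\Lambda}(TK)^i\alpha^{T-i}=e^{-\Omega(T)}$. Since $w_t$ has the law of $N_t\ge N_T$, a union bound over the leaves handles the second alternative. □

## 6 FROM THE TREE TO THE LOOPY NETWORK

Let $T_*$ be the first phase with $\Lambda>\log n$. Then $T_*\le2(\log n)^{5/4}$, and up to that phase $R=O((\log n)^{3/4})=o(g)$.

**Proposition 6** *There is a constant $C_0$ such that, with probability $1-o(1)$ over the network and the guide values:*

*(a) any $u\le n/C_0$ nodes span at most $(1+C_0/\log(n/u))u$ edges;*

*(b) $|Z_{t+L}|\le ne^{-3\Lambda}$ for every block of every phase $T\le T_*$;*

*(c) no chain runs through the whole of phase $T_*$.*

**Proof.** (a) By Proposition 2(a), the probability that some $u$ nodes span $u+j$ edges is at most
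$$\binom{|E|}{u}2^{\Delta u}(2\Delta u/|E|)^{u+j}\le C_1^u(u/n)^{j/2},$$
where $C_1$ depends only on $\Delta$. Take the least integer $j>C_0u/\log(n/u)$. For large $C_0$ the bound is at most $2^{-u}(u/n)^{1/4}$, and its sum over $u$ tends to zero.

(b) Outside the first phase, membership in $Z_{t+L}$ depends on a neighborhood of depth $O(R)$, which is a tree of size $n^{o(1)}$. By Propositions 2(a) and 5 and Markov's inequality, a phase violates (b) with probability $O(Te^{-2\Lambda})$. This is summable over phases. For each fixed phase the probability tends to zero, by Proposition 2(b) and the law of large numbers for the guide values.

(c) The *sleeve* of a chain is the part of the computation tree within depth $2R$ below the chain. It determines whether the walk is a chain, and has size $TK^{O(R)}=n^{o(1)}$. By Propositions 2(a) and 4, the expected number of chains of length $d$ from checkpoint $2T$ whose sleeve embeds injectively in $G$ is at most $2|E|\alpha^{d/2}$. For $d=T$ this tends to zero.

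If the sleeve of a full chain does not embed, take the longest initial chain whose sleeve does. By the girth, its length $d$ is at least $g/5$. Exploring to depth $3R$ below its end must then hit an exposed node. Given the sleeve, this has probability at most $TK^{O(R)}/|E|$. The expected number of such chains is at most $TK^{O(R)}\sum_{d\ge g/5}\alpha^{d/2}=o(1)$. □

We next show that few arcs can each depend on many faults. An *$M$-fold family* from an arc consists of $M$ distinct walks of length $R$, each continued by $M$ distinct walks of length $R$, and so on for $b$ stages.

**Proposition 7** *Assume Proposition 6(a). Let $M\ge4$ and $|S|\le ne^{-\Lambda}$. If every arc of $S'$ has an $M$-fold family whose walks all end in $S$, then $|S'|\le2K^RM^{-b}|S|$.*

**Proof.** View the $|S'|M^b$ walks as non-backtracking paths of $2bR+1$ edges in $G$. Their union has at most $(2bR+2)K^{bR}|S|\le ne^{-\Lambda/2}$ nodes. So any $j$ of its edges have at least $j/(1+\delta)$ endpoints, where $\delta=2C_0/\Lambda$.

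By the fractional form of Hall's theorem and the integrality of the bipartite matching polytope, there is a random matching of edges to their endpoints that uses each edge with probability $1/(1+\delta)$. As $\delta(2bR+1)\le1/4$, some outcome uses every edge of at least three quarters of the paths. Orient each used edge away from its matched endpoint. Every node then has at most one outgoing edge.

Once such a path traverses an edge against its orientation, it must continue to do so. From a given arc, at most one walk of length $R$ follows the orientation throughout. Discarding its continuations removes at most a further quarter of all the paths.

Each remaining path runs against the orientation from the last edge of its first stage onward. That portion is determined by its final arc, and the first stage has at most $K^R$ possibilities. Hence $|S'|M^b/2\le K^R|S|$. □

## 7 CONVERGENCE OF IBP

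**Proof of Theorem 3.1.** Fix a network and guide values satisfying Proposition 6.

*Step 1: IBP approaches the guide values.* Work first on the random tree. Choose $s\in(0,1/2]$ with $\alpha'=\alpha\,\mathbb Ee^{s(K-\theta)}<1$. Since $\nu$ is below threshold, some $t_0$ has $\mathbb Ee^{s(1-m_{t_0})}\le\zeta$. For a deviation $\tau$ of depth $t$, put
$$X_\tau=\sum_{\text{leaves}}(m_{t_0}-1)+\sum_{\text{internal arcs}}(\theta-K).$$
The recursion behind (2) gives $\mathbb E\sum_\tau e^{-sX_\tau}\le\alpha'^{\,t}$. Unrolling (1) gives $m_{t+t_0}\ge\min_\tau(X_\tau+|\tau|)$. Thus $m_{t+t_0}\ge N_t\ge K^{-t_0}N_{t+t_0}$, except with probability $\alpha'^{\,t}$.

In the other direction, (1) bounds $|m_t|$ by the sum of $|\theta|$ over a minimal deviation, which has at most $(t+1)N_t$ arcs. With a Chernoff bound we conclude that $m_t/N_t\in[2t^{-3},t^3/2]$ except with probability $e^{-\Omega(t)}$.

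Take $t=T_0$. By Proposition 2(b) and McDiarmid's inequality, on almost every network at most $ne^{-\Lambda}/2$ arcs violate this, except with probability $e^{-\Omega(n)}$ over $\theta$. With the same kind of exception, $\sum_v|\theta_v|\le(\mathbb E|\theta|+1)n$.

Passing to $\theta'$ changes the messages at time $T_0$ by at most $2\Delta K^{T_0}\gamma n$ in total. Since $N_{T_0}\ge1$, for small $\gamma$ all but $ne^{-\Lambda}$ arcs still have $m_{T_0}/w_{T_0}\in[T_0^{-3},T_0^3]$. From now on $m$ denotes the run on $\theta'$, and the argument is deterministic.

*Step 2: one block.* Put $A_{T_0}=T_0^3$ and $A_{t+L}=2\exp(\log^3T)A_t$. A phase has at most $T^{0.45}$ blocks, so $A_t\le e^\ell$ throughout phase $T$. Define the *bad* arcs by
$$S_t=\{e\notin U_t:\ m_t(e)/w_t(e)\notin[1/A_t,A_t]\}.$$
Enlarge $Z_{t+L}$ by the arcs whose tree of depth $L$ contains a variable with $|\theta'_v|>e^{4\Lambda}/2$. Since $\sum_v|\theta'_v|=O(n)$, its size remains at most $2ne^{-3\Lambda}$. We claim:

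(∗) *Every $e\in S_{t+L}\setminus Z_{t+L}$ has either $2^\ell$ walks of length $L$ into $S_t$, or a conductor into $S_t$.*

Suppose that the first alternative fails. Then at most $2^{\ell+1}$ leaves lie in $S_t\cup U_t$. As $e$ is bad and not mismatched, Theorem 5.1 applies with $P=H$ and $A=A_t$. It gives a conductor into $S_t\cup U_t$, and (8) excludes $U_t$.

*Step 3: the bad arcs disappear.* Cut the phase into *rounds* of $bR$ iterations, and consider a round $[t,t+bR]$. Discard the arcs of $S_{t+bR}$ from which a walk through the round reaches one of the sets $Z$ at its checkpoint. There are at most $2bRK^{bR}ne^{-3\Lambda}\le ne^{-2.5\Lambda}$ of these.

From any other bad arc, (∗) can be applied throughout the round. A bad arc starts no chain of length $R$, since it would then be uncertain. Hence the first alternative of (∗) occurs within any $R$ steps. Each resulting walk can be continued through bad arcs, again by (∗). The arc therefore has a $2^\ell$-fold family ending in $S_t$. If $|S_t|\le ne^{-\Lambda}$, Proposition 7 gives
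$$|S_{t+bR}|\le\exp(-T^{0.64})\,|S_t|+ne^{-2.5\Lambda}.$$
A phase has $\Omega(T^{0.25})$ rounds. So $|S_T|\le ne^{-\Lambda}$ implies $|S_{2T}|\le ne^{-2\Lambda}\le n\exp(-(2T)^{0.8})$.

By induction from Step 1, $S_{T_*}$ is empty. The sets $Z$ are empty in phase $T_*$, so by (∗) no bad arc appears during that phase.

*Step 4: the uncertain arcs are corrected.* Let $T=T_*$ and define $P_t=\Phi^{t-T}w_T$ on $G$. Every arc is a leaf of some tree of depth $L$, and $Z_{T+L}$ is empty. Hence $P_t\ge e^{5\Lambda}$ everywhere, and $|\theta'_v|+K\le e^{4\Lambda}$ for every $v$.

The proof of (∗) applies equally with $P_t$ in place of $m_t$, and this sequence has no bad arcs at time $T$. So at every checkpoint of the phase, both $m_t$ and $P_t$ are within a factor $e^\ell$ of $w_t$ outside $U_t$.

Put $A'_t=e^{2\ell}2^{(t-T)/L}\le e^{3\ell}$, and call an arc faulty if $m_t/P_t\notin[1/A'_t,A'_t]$. Faulty arcs lie in $U_t$, which contains at most $\ell$ leaves of any tree of depth $L$. By Theorem 5.1, each arc faulty at $t+L$ has a conductor to an arc faulty at $t$. An arc faulty at $2T$ would thus start a chain through the whole phase, contradicting Proposition 6(c). Therefore $m_{2T}\ge a:=e^{5\Lambda-3\ell}$ on every arc.

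*Step 5: all later iterations.* A deviation $\tau$ of depth $j\le T$ has at most $T|\tau|$ internal arcs, and $Te^{4\Lambda}\le a/4$. If $m_t\ge a'\ge a$ everywhere, unrolling (1) gives $m_{t+j}\ge\frac34a'N_j$.

A deviation of depth $T$ with one leaf would be a chain of $0$-open steps through the phase, so $N_T\ge2$. Thus all messages remain at least $3a/4$, and their minimum grows by a factor $3/2$ every $T$ iterations. By the formula in section 2, every belief has log-likelihood ratio at least this minimum. Since $3a/4\ge n$ and $2T\le4(\log n)^{5/4}$, the theorem follows. □

## 8 CONCLUSIONS

On nondegenerate random coding networks of large girth, IBP corrects linearly many errors exactly when arc-consistency corrects linearly many erasures. Arc-consistency also explains the mechanism: its repelling fixed points locate the message magnitudes, and its attracting fixed points limit the spread of faults. In this setting, that confirms the explanation of IBP's success proposed by Dechter and Mateescu.

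The equivalence concerns linear order only, and our constants are very small. Theorem 3.1 leaves open tangencies such as $f'(0)=1$, and the case $f'(1)>1$. Variables of degree one, which occur in Dechter and Mateescu's experiments, are outside our model.
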